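# Improper Polynomial-Time Learning of Multi-dimensional Bayesian Network Classifiers with Subgraphs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Van der Gaag and De Waal showed that a multi-dimensional classifier of maximum likelihood can be found in polynomial time if its class and feature subgraphs are trees and its feature selection subgraph is given. We allow the class and feature subgraphs to be arbitrary acyclic graphs of treewidth at most a constant $w$, and let the class parents of each feature be chosen from a list. Finding the best such classifier is NP-hard. We construct in polynomial time a distribution that fits the data at least as well, up to an error that can be made exponentially small. The distribution need not belong to the family, but it can be evaluated and sampled efficiently. If the number of class parents per feature is bounded, polynomially many samples from an arbitrary distribution suffice to come within $\varepsilon$ of the least Kullback–Leibler divergence in the family. For two families with tractable classification, one of which consists of all networks of treewidth at most $w$, we obtain these guarantees together with polynomial-time classification up to an additive error.

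## 1 Introduction

In many classification problems an instance must be given a value for each of several interdependent class variables. The multi-dimensional Bayesian network classifiers of Van der Gaag and De Waal (2006) model such problems by three subgraphs: one on the class variables, one on the feature variables, and a feature selection subgraph that leads from the former to the latter. Their main result is that a classifier of maximum likelihood can be found in polynomial time when the first two subgraphs are directed trees and the third is fixed in advance.

A tree gives a variable at most one parent of its own kind, so it is natural to ask for subgraphs of bounded treewidth instead. Maximising the likelihood is then NP-hard, already for treewidth two (Srebro, 2003). The approximation algorithm of Karger and Srebro (2001) secures only a small fraction of the attainable gain in log-likelihood.

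We show that this loss can be avoided if learning is *improper*, that is, if the learned distribution may lie outside the family with which it is compared. We solve a linear program that assigns fractional weights to parent sets. Instead of rounding the weights to a graph, we turn them directly into a normalised distribution whose log-likelihood matches the value of the program. For every fixed $w$ this gives the following results.

- In polynomial time we match, up to an arbitrarily small numerical error, every classifier whose class and feature subgraphs have treewidth at most $w$. The feature selection subgraph may be fixed arbitrarily, or left free subject to a constant bound on the number of class parents (Theorem 4.5).
- We can likewise match every network of treewidth at most $w$, with none of its subgraphs given, by a model that classifies in polynomial time up to an additive error. If the features have boundedly many feature parents and these respect a given ordering, only the treewidth among the class variables needs to be bounded (Theorem 4.6).
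- For parent sets of bounded size, the guarantees carry over from polynomially many samples to the distribution that generated them. No assumption is made about that distribution (Theorem 5.1).

Section 2 fixes notation. Section 3 introduces the models that our algorithm returns, and Section 4 states and solves the learning problem. Section 5 bounds the number of samples needed, and Section 6 concludes.

## 2 Preliminaries

Let $V=V_C\cup V_F$ consist of $n$ class variables and $m$ feature variables, and put $p=n+m$. Each variable has at most $r$ values, which are listed in the input. Logarithms are natural.

A *family* is a pair $(X,\Pi)$ of a variable $X$, its *head*, and a set $\Pi$ of other variables, its *parents*. A *table* for the family is a conditional distribution of $X$ given $\Pi$. For a table $q$ and a joint value assignment $x$, we write $q(x)$ for the entry that $x$ selects. A Bayesian network $B$ consists of an acyclic directed graph and a table for each of its families, and $P_B(x)$ is the product of the selected entries. For a data set $D=\{u_1,\ldots,u_N\}$ of complete assignments, the log-likelihood is $LL(B\mid D)=\sum_i\log P_B(u_i)$.

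A *multi-dimensional classifier* is a Bayesian network on $V$ without arcs from $V_F$ to $V_C$. Its *class subgraph* and *feature subgraph* are induced by $V_C$ and $V_F$. The remaining arcs form its *feature selection subgraph*. The original definition also requires every variable to be incident with one of these arcs. We omit this requirement, which only enlarges the families with which we compete.

The *moral graph* of an acyclic directed graph joins any two variables that occur in a common family. The *treewidth* of the directed graph is that of its moral graph. An acyclic directed graph is *perfect* if the parents of each vertex are pairwise adjacent. We use two standard facts about triangulated graphs (see Lauritzen, 1996; Koller and Friedman, 2009).

- **(F1)** An undirected graph of treewidth at most $w$ is contained in the skeleton of a perfect graph on the same vertices with in-degrees at most $w$.
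- **(F2)** If the moral graph of $H$ is contained in the skeleton of a perfect graph $H'$, then every distribution given by tables on $H$ is also given by tables on $H'$. Positive tables yield positive tables. For bounded in-degree they are found in polynomial time by variable elimination in reverse topological order of $H'$.

To keep numbers short we round tables. Let $M\geq 2r$ be an integer and let $\gamma=r/M$. To *round* a probability vector, replace each entry $\pi$ by $(\lfloor (M-r)\pi\rfloor+1)/M$ and add the missing mass to the first entry. A table $q$ is rounded row by row. The entries of the result $\tilde q$ are positive multiples of $1/M$, and $\tilde q\geq(1-\gamma)q$. Since $\gamma\le 1/2$, this gives

$$\log\tilde q(x)\ \geq\ \log q(x)-2\gamma. \tag{1}$$

## 3 Introducing fractional networks

A Bayesian network chooses one family for each variable. We allow a variable to divide a unit of weight over several families, subject to a flow condition that takes the place of acyclicity.

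The construction draws on several earlier ideas. Convex combinations of structures are used for approximate inference by Wainwright, Jaakkola and Willsky (2005) and by Globerson and Jaakkola (2007). Our flow condition is of the kind used for arborescences by Wong (1984), and is close to the flows by which Im, Moseley, Ngo and Pruhs (2025) certify entropy inequalities. Executing the proof of such an inequality as an algorithm is an idea from database theory (Abo Khamis, Ngo and Suciu, 2017). Our elementary step is arc reversal (Shachter, 1986).

Let $Z=\{X_1,\ldots,X_z\}$ be an ordered set of variables, let $U_t=\{X_t,\ldots,X_z\}$, and let $\Phi$ be a set of families over $Z$.

**Definition 3.1 (Feasible Weights).** *A $t$-chain is a sequence of distinct families $\varphi_s=(Y_s,\Pi_s)\in\Phi$, $s=1,\ldots,\ell$, such that, with $S_s=\Pi_s\cap U_t$,*

- *$Y_1=X_t$ and $Y_2,\ldots,Y_\ell\in U_{t+1}$, and*
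- *$S_{s-1}\subseteq S_s\cup\{Y_s\}$ for $s=2,\ldots,\ell$, and $S_\ell=\varnothing$.*

*Non-negative weights $(\rho_\varphi)_{\varphi\in\Phi}$ are feasible if, for each variable, the weights of the families with that head sum to one, and if for each $t$ there is a probability distribution $\mu$ on the $t$-chains $\kappa$ with*

$$\sum_{\kappa\ni\varphi}\mu_\kappa\ \leq\ \rho_\varphi\qquad\text{for all }\varphi\in\Phi. \tag{2}$$

The conditions on a chain concern only single families and consecutive pairs. The $t$-chains are therefore the simple paths from a source to a sink in a directed graph whose other vertices are families. Condition (2) asks for a unit flow in this graph with vertex capacities $\rho$. Feasibility is thus expressed by a linear system of size polynomial in $z$ and $|\Phi|$. Decomposing the flows into paths, and discarding cycles, gives distributions $\mu$ with polynomially many chains.

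**Lemma 3.2.** *Let $G$ be an acyclic directed graph on $Z$ whose families lie in $\Phi$. Suppose that for each $t$, in the subgraph induced by $U_t$, the variable $X_t$ and each of its ancestors have pairwise adjacent parents. Then giving weight one to the families of $G$, and zero to all others, is feasible. In particular this holds for every ordering of $Z$ if $G$ is perfect.*

*Proof.* Fix $t$ and a topological order of $G$. Start with $Y_1=X_t$. As long as the set $S_s$ of parents of $Y_s$ in $U_t$ is non-empty, let $Y_{s+1}$ be its topologically last member. The other members of $S_s$ are adjacent to $Y_{s+1}$ and precede it, so they belong to $S_{s+1}$. The sequence moves strictly backwards in the topological order, so it ends, and its families form a $t$-chain. Give this chain probability one. □

A *fractional network* consists of feasible rational weights $\rho$, distributions $\mu$ as in (2), and a positive rational table $q_\varphi$ for each family of positive weight. Families of weight zero are discarded.

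The network defines a distribution $P$ by treating $X_1,\ldots,X_z$ in turn. At the start of step $t$, the values $x_1,\ldots,x_{t-1}$ are known. Each family $\varphi=(Y,\Pi)$ with $Y\in U_t$ then has a current table $q_\varphi$ for $Y$ given $\Pi\cap U_t$. Step $t$ proceeds as follows, where $\mu$ is the distribution on $t$-chains.

1. For each chain $\kappa=(\varphi_1,\ldots,\varphi_\ell)$ in the support of $\mu$ and each value $v$ of $X_t$, compute functions $\lambda_s^v$ of the variables $S_s$ by
$$\lambda^v_1=q_{\varphi_1}(v\mid S_1),\qquad \lambda^v_s=\sum_{Y_s}q_{\varphi_s}(Y_s\mid S_s)\,\lambda^v_{s-1}\quad(s\geq2).$$
Since $S_\ell=\varnothing$, the last function is a number, which we denote by $b_\kappa(v)$.
2. Set $P(v\mid x_1,\ldots,x_{t-1})=\sum_\kappa\mu_\kappa b_\kappa(v)$.
3. Given the value $x_t$, form for each chain and each $s\geq2$ the table
$$q^\kappa_{\varphi_s}=q_{\varphi_s}\,\lambda^{x_t}_{s-1}\big/\lambda^{x_t}_s.$$
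4. Let $\sigma_\varphi=\rho_\varphi-\sum_{\kappa\ni\varphi}\mu_\kappa$. For each $\varphi$ with head in $U_{t+1}$, form the average
$$q'_\varphi=\frac1{\rho_\varphi}\Big(\sigma_\varphi q_\varphi+\sum_{\kappa\ni\varphi}\mu_\kappa q^\kappa_\varphi\Big).$$
Substitute $x_t$ for $X_t$ in $q'_\varphi$ and round. The result is the new current table.

The weights need not be an average of networks for this procedure to work. Each step uses its own chains, and the averaging in Step 4 leaves a single table per family for the next step.

**Lemma 3.3.** *The procedure defines a probability distribution $P$. Each conditional distribution $P(X_t\mid x_1,\ldots,x_{t-1})$ can be computed in time polynomial in the size of the fractional network and $\log M$. For every assignment $x$, the initial tables satisfy*

$$\log P(x)\ \geq\ \sum_{\varphi}\rho_\varphi\log q_\varphi(x)-2\gamma z^2. \tag{3}$$

*Proof.* The inclusion $S_{s-1}\subseteq S_s\cup\{Y_s\}$ ensures that $\lambda^v_s$ depends on $S_s$ only. By induction on $s$, these functions are positive and $\sum_v\lambda^v_s$ is identically one. Step 2 therefore defines a probability distribution. Each $q^\kappa_{\varphi_s}$ is a table for $Y_s$ given $S_s$, by the definition of $\lambda_s^{x_t}$. Since $\sigma_\varphi\geq0$, each $q'_\varphi$ is a table as well.

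A step takes polynomially many arithmetic operations. The values $\lambda_s^v$ are sums of products of at most $|\Phi|$ table entries, so all numbers within a step have polynomial length. Rounding prevents the lengths from growing between steps.

To prove (3), fix $x$. Let $W_t$ be the sum of $\rho_\varphi\log q_\varphi(x)$ over the families with head in $U_t$, using the tables current at the start of step $t$. Along each $t$-chain the ratios in Step 3 telescope:

$$\prod_{s=1}^{\ell}q_{\varphi_s}(x)=b_\kappa(x_t)\prod_{s=2}^{\ell}q^\kappa_{\varphi_s}(x).$$

Each $t$-chain contains exactly one family with head $X_t$, and the weights of these families sum to one. Hence $\sigma_\varphi=0$ for all of them. It follows that

$$W_t=\sum_\kappa\mu_\kappa\log b_\kappa(x_t)+\sum_{\varphi}\Big(\sigma_\varphi\log q_\varphi(x)+\sum_{\kappa\ni\varphi}\mu_\kappa\log q^\kappa_\varphi(x)\Big),$$

where $\varphi$ ranges over the families with head in $U_{t+1}$. By concavity of the logarithm, the first sum is at most $\log P(x_t\mid x_1,\ldots,x_{t-1})$, and the term for $\varphi$ is at most $\rho_\varphi\log q'_\varphi(x)$. The weights total at most $z$, so (1) gives

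$$W_t\ \leq\ \log P(x_t\mid x_1,\ldots,x_{t-1})+W_{t+1}+2\gamma z.$$

Summing over $t$, with $W_{z+1}=0$, yields (3). □

## 4 Learning multi-dimensional classifiers of bounded treewidth

This section formulates the learning problem and reduces it to linear programming.

### 4.1 Defining the learning problem

The algorithm of Van der Gaag and De Waal (2006) combines those of Chow and Liu (1968) and Edmonds (1967). Later work on multi-dimensional classifiers admits richer subgraphs, mostly by heuristic search (Bielza, Li and Larrañaga, 2011; Benjumeda, Bielza and Larrañaga, 2018). Gil-Begue, Bielza and Larrañaga (2021) give a survey.

For Bayesian networks in general, exact learning remains polynomial for polytrees that are a constant number of arcs away from a directed forest (Gaspers et al., 2015). It is NP-hard for polytrees of in-degree two (Dasgupta, 1999) and for networks of treewidth two (Srebro, 2003). Of the optimal gain in log-likelihood over the empty graph, Harviainen, Sommer and Sorge (2026) obtain a fraction $1/(w+1)$ for polytrees of in-degree $w$. Karger and Srebro (2001) obtain a fraction $1/(8^w w!(w+1)!)$ for treewidth $w$. Kumar and Bach (2013) round a convex relaxation of the latter problem.

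The guarantees of Narasimhan and Bilmes (2004) and of Chechetka and Guestrin (2007) assume that the sampled distribution has bounded treewidth, exactly or approximately. Without such an assumption, efficient learning to within an additive error is known for trees and for a given chordal skeleton (Bhattacharyya et al., 2021, 2024). We consider the following, much larger, family.

**Definition 4.1 (Admissible Classifier).** *Let $w\geq1$, and for each feature variable $F$ let $\mathcal K_F$ be an explicitly given non-empty list of subsets of $V_C$. A multi-dimensional classifier is admissible if*

- *its class subgraph has treewidth at most $w$,*
- *its feature subgraph has treewidth at most $w$, and*
- *the set of class parents of each feature variable $F$ belongs to $\mathcal K_F$.*

With $w=1$ and lists of length one, this includes all fully tree-augmented classifiers with a given feature selection subgraph. If each list contains all sets of at most $d$ class variables, for a constant $d$, then feature selection is part of the problem. All polytrees of in-degree at most $w$ are allowed as subgraphs. The treewidth of the classifier as a whole is not bounded.

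The *candidates* are the families $(C,\Pi)$ of a class variable with at most $w$ class parents, and the families $(F,\Pi\cup K)$ of a feature variable with at most $w$ feature parents $\Pi$ and with $K\in\mathcal K_F$. A *local score* is a function

$$g(x)=\sum_\psi\alpha_\psi\log\theta_\psi(x),$$

where $\psi$ ranges over the candidates, $\theta_\psi$ is a table for $\psi$, and the weights $\alpha_\psi\geq0$ sum to one for each head. For an admissible classifier $B$, the function $\log P_B$ is a local score with weights zero and one.

A *sequential model* is a representation of a distribution $P$ from which, for some ordering of $V$, the distribution of each variable given its predecessors can be computed in polynomial time. Such a model can be evaluated and sampled efficiently.

Merely asking for a sequential model of high likelihood would be vacuous, since the model could memorise $D$. We require its fit to be certified by a local score that bounds it from below on *all* assignments. Section 5 shows that this makes the model generalise.

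**Problem 4.2 (Learning Problem).** *Given $D$, the lists $\mathcal K_F$ and $\varepsilon\in(0,1)$, find a sequential model $P$ and a local score $g$ such that*

$$\log P(x)\ \geq\ g(x)-\varepsilon\qquad\text{for every assignment }x, \tag{4}$$

$$\frac1N\sum_{i=1}^Ng(u_i)\ \geq\ \frac1N LL(B\mid D)-\varepsilon\qquad\text{for every admissible }B. \tag{5}$$

### 4.2 Solving the learning problem

Put $M=\lceil4rp^2/\varepsilon\rceil$, so that $\gamma\leq\varepsilon/(4p^2)$. For each candidate $\psi$, let $\theta_\psi$ be the rounded table of conditional frequencies in $D$. Parent assignments that do not occur in $D$ receive the rounded uniform row and need not be stored. Put

$$L_\psi=\frac1N\sum_{i=1}^N\log\theta_\psi(u_i).$$

Conditional frequencies maximise the likelihood. By (1), every network $B$ whose families are candidates therefore satisfies

$$\sum_{\psi\text{ in }B}L_\psi\ \geq\ \frac1N LL(B\mid D)-2\gamma p\ \geq\ \frac1N LL(B\mid D)-\frac\varepsilon2. \tag{6}$$

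Following Van der Gaag and De Waal, we treat the class variables and the feature variables separately. Let $Z$ be $V_C$ or $V_F$, ordered arbitrarily, and let $z=|Z|$. Let $\Phi$ consist of all families over $Z$ with at most $w$ parents.

Lemma 3.2 covers perfect subgraphs. We cannot simply replace a feature subgraph by a perfect one, because reversing its arcs changes the class parents that the features need. We therefore keep both graphs, and convert the tables only once the class values are known. To make optimisation over such pairs of graphs tractable, we allow a variable to occur in a pair several times, or not at all.

An *unfolding* consists of two acyclic directed graphs $H$ and $H'$ on a common set of $z$ nodes. Each node $\omega$ carries a *label* in $Z$ and a candidate $\psi(\omega)$ whose head is that label. We require that

- $H'$ is perfect, has in-degrees at most $w$, and joins only nodes with different labels;
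- the moral graph of $H$ is contained in the skeleton of $H'$;
- the labels of the $H$-parents of $\omega$ are exactly the parents of $\psi(\omega)$ that lie in $Z$.

The labels of $\omega$ and its $H'$-parents form a family $\varphi(\omega)\in\Phi$. The *profile* of the unfolding is the vector $(\alpha,\rho)$ in which $\alpha_\psi$ counts the nodes with $\psi(\omega)=\psi$ and $\rho_\varphi$ counts those with $\varphi(\omega)=\varphi$.

The next lemma uses the translation of dynamic programs into linear programs of Martin, Rardin and Campbell (1990).

**Lemma 4.3.** *For fixed $w$, the convex hull of the profiles is a linear image of the solution set of a linear system of polynomial size. From a rational solution, its image can be written in polynomial time as a convex combination of the profiles of explicit unfoldings.*

*Proof.* A *type* is a pair of a label in $Z$ and a rank in $\{1,\ldots,z\}$. A *state* is a triple $(S,R,k)$, where $S$ is a set of at most $w+1$ types with different labels, $R\subseteq S$, and $0\leq k\leq z$. The set $S$ represents nodes already created, $R$ represents those among them that must still receive a candidate, and $k$ nodes remain to be created. A *derivation* starts from $(\varnothing,\varnothing,z)$ and rewrites states $(S,R,k)$ by the following rules until none is left.

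1. If $R=\varnothing$ and $k=0$, delete the state.
2. For some $\tau\in R$, choose a candidate whose head is the label of $\tau$ and whose parents in $Z$ are labels of members of $S$ of lower rank than $\tau$. Assign it to $\tau$, make those members the $H$-parents of $\tau$, and remove $\tau$ from $R$.
3. Remove from $S$ a member that is not in $R$.
4. If $|S|\leq w$ and $k\geq1$, create a node of a type whose label does not occur in $S$. Make $S$ its set of $H'$-parents, add it to $S$ and $R$, and decrease $k$ by one.
5. Replace the state by $(S,R_1,k_1)$ and $(S,R_2,k_2)$, where $R$ is the disjoint union of $R_1$ and $R_2$, and $k=k_1+k_2$ with $k_1,k_2\geq1$.

There are polynomially many states and rule instances. Every state produced by a rule has a lexicographically smaller pair $(k,|S|+|R|)$ than the state rewritten. A derivation uses Rules 2 and 4 exactly $z$ times each and Rule 5 fewer than $z$ times, so it has $O(wz)$ steps.

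*Every derivation gives an unfolding.* The nodes represented by a set $S$ are always pairwise adjacent in $H'$, so $H'$ is perfect. Every node receives its $H$-parents exactly once, and does so within such a set. The ranks make $H$ acyclic.

*Every unfolding has a derivation.* Rank the nodes by a topological order of $H$, and fix a topological order of $H'$. The *bag* of a node consists of the node and its $H'$-parents. Attach each node that has $H'$-parents to the last of them. This gives a rooted forest. As $H'$ is perfect, the $H'$-parents of a node lie in the bag of the node to which it is attached. Consequently, the nodes whose bags contain a given node $\omega$ form a subtree with top $\omega$. The node $\omega$ and its $H$-parents are pairwise adjacent in $H'$, so they all lie in the bag of the last among them. Assign $\omega$ to that bag.

Now split the initial state among the trees of the forest, and descend each tree. After Rule 4 has created a node, $S$ is its bag. Apply Rule 2 to the nodes assigned to this bag. Use Rule 5 to obtain one state per child, and pass each remaining member of $R$ to the child below which its assigned bag lies. By the subtree property, that member is an $H'$-parent of the child. Rule 3 can therefore reduce $S$ to the $H'$-parents of the child, which Rule 4 then creates. At a leaf, Rule 1 applies.

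*The linear system.* Keep only the states reachable from the initial state, and take a variable $y_e\geq0$ for each rule instance $e$ that rewrites one of them. Require the instances that rewrite the initial state to have total value one. For each other state, require the instances that rewrite it to have the same total value as those that produce it, counted with multiplicity. The vector of rule counts of any derivation is a solution. Its profile is a linear function of the counts for Rules 2 and 4.

Conversely, let $y$ be a solution. Every state produced by an instance in the support of $y$ is also rewritten by one. We can therefore build a derivation within the support. Subtract from $y$ the largest multiple of its count vector that leaves $y$ non-negative. The support shrinks, and the equations continue to hold with a reduced total at the initial state. Repeat until that total is zero. Since the rules cannot cycle, $y$ is then zero, and the multiples used sum to one. There are at most as many rounds as rule instances. Each round multiplies the common denominator by an integer of size $O(wz)$, so all numbers have polynomial length. □

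**Lemma 4.4.** *Let $(\alpha,\rho)$ be a given convex combination of the profiles of explicit unfoldings, and let values be given for the parents outside $Z$. For fixed $w$, one can compute in polynomial time positive tables $q_\varphi$, for the families with $\rho_\varphi>0$, such that every assignment $x$ that agrees with the given values satisfies*

$$\sum_\varphi\rho_\varphi\log q_\varphi(x)\ \geq\ \sum_\psi\alpha_\psi\log\theta_\psi(x). \tag{7}$$

*Proof.* Let the $j$th unfolding have coefficient $\nu_j$. Regard each of its nodes $\omega$ as a separate copy of the variable that labels it. Give it the table $\theta_{\psi(\omega)}$, with the given values substituted. This defines a Bayesian network on $H$. By (F2), we can compute positive tables $q_{j,\omega}$ on $H'$ that define the same distribution. Evaluate both factorisations at the assignment that gives every node the value of its label in $x$. This gives

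$$\sum_\omega\log q_{j,\omega}(x)=\sum_\omega\log\theta_{\psi(\omega)}(x).$$

Now define

$$q_\varphi=\frac1{\rho_\varphi}\sum_j\nu_j\sum_{\omega:\ \varphi(\omega)=\varphi}q_{j,\omega}.$$

This is a convex combination of tables for $\varphi$. Multiplying the preceding identity by $\nu_j$, summing over $j$ and using the concavity of the logarithm yields (7). □

The learning algorithm carries out the following steps for $Z=V_C$ and for $Z=V_F$.

1. For each candidate $\psi$ with head in $Z$, compute a rational number $\tilde L_\psi$ within $\varepsilon/(4p)$ of $L_\psi$.
2. Maximise $\sum_\psi\alpha_\psi\tilde L_\psi$ over the points $(\alpha,\rho)$ in the convex hull of the profiles for which $\rho$ is feasible.
3. Decompose the optimum into unfoldings, and decompose its flows into chains.

For $Z=V_C$, Lemma 4.4 supplies the tables of a fractional network, which defines $P(c)$. For $Z=V_F$ and any class assignment $c$, it supplies the tables of a fractional network that defines $P(f\mid c)$. The model returned is $P(c,f)=P(c)P(f\mid c)$. The local score $g$ uses the tables $\theta_\psi$ and the weights $\alpha$ from the two programs.

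**Theorem 4.5.** *For every fixed $w$, the algorithm solves Problem 4.2 deterministically in time polynomial in the size of the input and $\log(1/\varepsilon)$. In particular, $\sum_i\log P(u_i)\geq LL(B\mid D)-2N\varepsilon$ for every admissible classifier $B$.*

*Proof.* By Lemma 4.3 and the flow description of feasibility, Step 2 is a linear program of polynomial size. All three steps therefore take polynomial time. Lemmas 3.3 and 4.4 show that $P$ is a sequential model.

In any profile, the $\alpha$-weights and the $\rho$-weights with head $X$ both sum to the number of nodes labelled $X$. Feasibility of $\rho$ thus implies that the $\alpha$-weights sum to one for each head, so $g$ is a local score. Combining (3) and (7) for the two parts gives

$$\log P(x)\ \geq\ g(x)-2\gamma(n^2+m^2)\ \geq\ g(x)-\varepsilon,$$

which is (4).

Now let $B$ be admissible. For either choice of $Z$, let $H$ be the subgraph of $B$ on $Z$. Label each variable by itself and give it its family in $B$ as its candidate. Obtain $H'$ by applying (F1) to the moral graph of $H$. This is an unfolding, and its vector $\rho$ is feasible by Lemma 3.2. Its profile is therefore among the points considered in Step 2.

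The weights of the two parts total $p$. Replacing $L$ by $\tilde L$ thus changes the combined objective at any feasible point by at most $\varepsilon/4$. Hence

$$\frac1N\sum_ig(u_i)=\sum_\psi\alpha_\psi L_\psi\ \geq\ \sum_{\psi\text{ in }B}L_\psi-\frac\varepsilon2,$$

and (6) gives (5). □

We cannot in general expect $P$ to be an admissible classifier. For $w=2$, finding the best class subgraph is already the problem that Srebro (2003) proved NP-hard.

### 4.3 Feature selection with tractable classification

The model of Theorem 4.5 treats the class variables first. It can classify by enumerating their joint values, which is efficient only if there are few of them. When there are many, the features should be selected so that classification remains tractable. One sufficient condition is that the whole network has bounded treewidth. For fully observed features, it is enough to bound the treewidth of the *pruned graph*, which is the subgraph of the moral graph induced by $V_C$ (Benjumeda, Bielza and Larrañaga, 2018).

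We accordingly consider two further choices for the admissible networks.

- **(A)** All Bayesian networks on $V$ of treewidth at most $w$. The candidates are all families with at most $w$ parents.
- **(B)** All multi-dimensional classifiers whose pruned graph has treewidth at most $w$ and in which each feature has at most $k$ feature parents, all preceding it in a given ordering of $V_F$. The candidates give a class variable at most $w$ class parents. They give a feature at most $w+1$ class parents and at most $k$ preceding features.

In neither case is any of the three subgraphs given.

**Theorem 4.6.** *Fix $w$ and $k$. For (A) and for (B), Problem 4.2 can be solved in time polynomial in the size of the input and $\log(1/\varepsilon)$, by a sequential model $P$ in which the features precede the class variables. Given values $f$ for all features and $\eta\in(0,1)$, a class assignment $\hat c$ with*

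$$P(\hat c\mid f)\ \geq\ \max_cP(c\mid f)-\eta$$

*can be found in time polynomial in the size of the model and $1/\eta$. It is an exact maximiser whenever the maximum is at least $\eta$.*

*Proof.* For (A), run the algorithm of Section 4.2 once, with $Z=V$ ordered so that the features come first. Lemmas 4.3 and 4.4 hold for this $Z$ as well. The proof of Theorem 4.5 applies with $p^2$ in place of $n^2+m^2$, because Lemma 3.2 holds for perfect graphs under every ordering.

For (B), order $Z=V$ with the features first, in their given order, and let $\Phi$ be the set of candidates. Maximise $\sum_\psi\rho_\psi\tilde L_\psi$ over the feasible weights. Let $P$ be defined by the fractional network with these weights and the tables $\theta_\psi$, and put $\alpha=\rho$. Lemma 3.3 gives (4).

To prove (5), let $B$ belong to (B). Apply (F1) to its pruned graph, and replace the class subgraph of $B$ by the resulting perfect graph. By (F2), the new graph carries a network $B'$ with $P_{B'}=P_B$. The class parents of each feature are pairwise adjacent in $B'$, and all families of $B'$ are candidates.

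Consider the subgraph of $B'$ induced by $U_t$. If $X_t$ is a feature, its feature parents lie outside $U_t$. Whether $X_t$ is a feature or a class variable, its parents in this subgraph are therefore pairwise adjacent class variables. The same is true of all its ancestors. By Lemma 3.2, the families of $B'$ give feasible weights. Inequality (5) follows from (6) as before.

Finally, given $f$, the model supplies the posterior probability of every assignment to an initial segment of the class variables. Extend such assignments one variable at a time, keeping only those with posterior probability at least $\eta$. At most $1/\eta$ are kept at each stage, and every complete assignment with probability at least $\eta$ survives. Return the best complete survivor. If there is none, the maximum is below $\eta$ and any assignment will do. □

## 5 Statistical Results

We now show that the learned models also compete on unseen data. Suppose that the samples in $D$ are drawn independently from an arbitrary distribution $P^*$. Let $J$ be the number of candidates, and let $T$ be the largest number of entries in a table for a candidate. Both are polynomial in $p$ and $r$ in Theorem 4.6. They are also polynomial in Theorem 4.5 if the listed sets of class parents have bounded size.

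**Theorem 5.1.** *Let $P$ be the model constructed in Theorem 4.5 or Theorem 4.6, with $M=\lceil4rp^2/\varepsilon\rceil$, and let $\delta\in(0,1)$. If*

$$N\ \geq\ \frac{2p^2(\log M)^2}{\varepsilon^2}\Big(T\log M+\log\frac{2J}\delta\Big),$$

*then, with probability at least $1-\delta$,*

$$KL(P^*\,\|\,P)\ \leq\ \inf_{B\text{ admissible}}KL(P^*\,\|\,P_B)+4\varepsilon.$$

*Proof.* Write $E$ for expectation under $P^*$ and $\hat E$ for the average over $D$. The candidates have at most $JM^T$ rounded tables altogether, and the logarithms of their entries lie in $[-\log M,0]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, every such table $q$ satisfies

$$|E\log q-\hat E\log q|\ \leq\ \frac{\varepsilon}{2p}.$$

On this event, $|Eh-\hat Eh|\leq\varepsilon/2$ for every local score $h$ with rounded tables, since its weights total $p$.

Let $B$ be admissible, and let $\tilde B$ be the admissible network obtained by rounding its tables. Using (4), the deviation bound, (5), and the deviation bound again, we find

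$$E\log P\ \geq\ Eg-\varepsilon\ \geq\ \hat Eg-\tfrac32\varepsilon\ \geq\ \hat E\log P_{\tilde B}-\tfrac52\varepsilon\ \geq\ E\log P_{\tilde B}-3\varepsilon.$$

By (1), $\log P_{\tilde B}\geq\log P_B-2\gamma p\geq\log P_B-\varepsilon$. Hence $E\log P\geq E\log P_B-4\varepsilon$. Subtracting both sides from $E\log P^*$ proves the claim. □

## 6 Conclusion

We have extended the likelihood guarantee for fully tree-augmented multi-dimensional classifiers to class and feature subgraphs of any fixed treewidth, with class parents chosen from given lists. For bounded parent sets the guarantee also holds for the sampled distribution, whatever that distribution is. As a special case, Bayesian networks of fixed treewidth and unknown structure can be learned improperly in polynomial time, to within an additive error of their best Kullback–Leibler divergence.

The results have a price. The learned model is in general not an admissible network, and the degree of the polynomial grows with $w$. We have not evaluated the algorithm experimentally. We also leave open whether the ordering of the features in case (B) of Theorem 4.6 can be dispensed with, even when the feature subgraph is a tree.

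## References

[1] Abo Khamis, M., H.Q. Ngo and D. Suciu (2017). What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another? In: *Proceedings of the ACM Symposium on Principles of Database Systems*.

[2] Benjumeda, M., C. Bielza and P. Larrañaga (2018). Tractability of most probable explanations in multidimensional Bayesian network classifiers. *International Journal of Approximate Reasoning*, 93, pp. 74–87.

[3] Bhattacharyya, A., S. Gayen, E. Price and N.V. Vinodchandran (2021). Near-optimal learning of tree-structured distributions by Chow–Liu. In: *Proceedings of the ACM Symposium on Theory of Computing*.

[4] Bhattacharyya, A., S. Gayen, P.G. John, S. Sen and N.V. Vinodchandran (2024). Distribution learning meets graph structure sampling. arXiv preprint.

[5] Bielza, C., G. Li and P. Larrañaga (2011). Multi-dimensional classification with Bayesian networks. *International Journal of Approximate Reasoning*, 52, pp. 705–727.

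[6] Chechetka, A. and C. Guestrin (2007). Efficient principled learning of thin junction trees. In: *Advances in Neural Information Processing Systems 20*.

[7] Chow, C.K. and C.N. Liu (1968). Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14, pp. 462–467.

[8] Dasgupta, S. (1999). Learning polytrees. In: *Proceedings of the 15th Conference on Uncertainty in Artificial Intelligence*, pp. 134–141.

[9] Edmonds, J. (1967). Optimum branchings. *Journal of Research of the National Bureau of Standards*, 71B, pp. 233–240.

[10] Van der Gaag, L.C. and P.R. de Waal (2006). *Multi-dimensional Bayesian Network Classifiers*. Technical Report UU-CS-2006-056, Utrecht University.

[11] Gaspers, S., M. Koivisto, M. Liedloff, S. Ordyniak and S. Szeider (2015). On finding optimal polytrees. *Theoretical Computer Science*, 592, pp. 49–58.

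[12] Gil-Begue, S., C. Bielza and P. Larrañaga (2021). Multi-dimensional Bayesian network classifiers: a survey. *Artificial Intelligence Review*, 54, pp. 519–559.

[13] Globerson, A. and T. Jaakkola (2007). Approximate inference using conditional entropy decompositions. In: *Proceedings of the 11th International Conference on Artificial Intelligence and Statistics*.

[14] Harviainen, J., F. Sommer and M. Sorge (2026). Exact and approximate algorithms for polytree learning. arXiv:2605.03622.

[15] Im, S., B. Moseley, H.Q. Ngo and K. Pruhs (2025). Efficient algorithms for cardinality estimation and conjunctive query evaluation with simple degree constraints. *Proceedings of the ACM on Management of Data*, 3.

[16] Karger, D. and N. Srebro (2001). Learning Markov networks: maximum bounded tree-width graphs. In: *Proceedings of the 12th ACM-SIAM Symposium on Discrete Algorithms*, pp. 392–401.

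[17] Koller, D. and N. Friedman (2009). *Probabilistic Graphical Models: Principles and Techniques*, MIT Press.

[18] Kumar, K.S.S. and F. Bach (2013). Convex relaxations for learning bounded-treewidth decomposable graphs. In: *Proceedings of the 30th International Conference on Machine Learning*.

[19] Lauritzen, S.L. (1996). *Graphical Models*, Oxford University Press.

[20] Martin, R.K., R.L. Rardin and B.A. Campbell (1990). Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38, pp. 127–138.

[21] Narasimhan, M. and J. Bilmes (2004). PAC-learning bounded tree-width graphical models. In: *Proceedings of the 20th Conference on Uncertainty in Artificial Intelligence*, pp. 410–417.

[22] Shachter, R.D. (1986). Evaluating influence diagrams. *Operations Research*, 34, pp. 871–882.

[23] Srebro, N. (2003). Maximum likelihood bounded tree-width Markov networks. *Artificial Intelligence*, 143, pp. 123–138.

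[24] Wainwright, M.J., T.S. Jaakkola and A.S. Willsky (2005). A new class of upper bounds on the log partition function. *IEEE Transactions on Information Theory*, 51, pp. 2313–2335.

[25] Wong, R.T. (1984). A dual ascent approach for Steiner tree problems on a directed graph. *Mathematical Programming*, 28, pp. 271–287.
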